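# Partially Linear Structure of Nonlinear Autoregressions with Stationary Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study vector autoregressions of finite order with an arbitrary measurable regression function and iid errors having a bounded, positive density. Suppose that the first or seasonal differences of the series are strictly stationary, with a finite logarithmic moment. We prove that the regression function is then the sum of a linear part and a function of linear indices, and that each index either is stationary, or enters periodically and is stationary modulo its period. This extends to nonlinear autoregressions the half of Granger's representation theorem that derives error correction from cointegration. Under a weak continuity condition, we give a version for first differences whose law is merely non-singular with respect to a stationary ergodic law. Under further smoothness and moment conditions, the regression function can be estimated along the trajectory at a rate governed by the number of indices, however many stochastic trends are present.

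## 1 Introduction

Nonparametric modelling of a multivariate time series meets two obstacles: the covariate is high-dimensional, and the series are often nonstationary. Chan, Li and Tong (2004) addressed the first with the Partially Linear Reduced-rank Regression (PLRR) model, $Y_t=C\{DX_t+f(BX_t)\}+\epsilon_t$, in which only the indices $BX_t$ act nonlinearly. Their theory is for stationary data. In their application, however, temperature looked nonstationary, and the single nonlinear index turned out to be essentially its first difference. They closed by asking whether a regression function can be split into linear and nonlinear parts on some principle other than orthogonality.

We show that the dynamics supply such a principle. Consider any nonlinear autoregression of finite order whose iid errors have a bounded, positive density, and assume only that the differences of the series are stationary with a finite logarithmic moment. Then the regression function must be linear along the stochastic trends, apart from possible periodic effects. The partially linear form is thus a consequence of difference stationarity. Its nonlinear indices are stationary combinations of the covariate, or phases. For threshold, polynomial and logistic smooth-transition models there are no phases.

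For linear processes, the passage from cointegration to error correction is part of Granger's representation theorem; see Engle and Granger (1987), Johansen (1991) and, for seasonal roots, Hylleberg et al. (1990). The nonlinear literature has gone in the opposite direction. Balke and Fomby (1997), Escribano and Mira (2002), Bec and Rahbek (2004) and Saikkonen (2005) postulate that the nonlinearity acts on cointegrating relations and lagged differences, and study the resulting process. Duffy, Mavroeidis and Wycherley (2022) and Duffy and Mavroeidis (2024) allow nonlinearity in the levels. They derive common-trend representations from structural conditions on the model, without requiring strictly stationary differences. We know of no earlier result that deduces the form of an unrestricted autoregression from the stationarity of its differences.

The result also bears on estimation. Kernel methods for nonstationary series rely on recurrence (Karlsen, Myklebust and Tjøstheim, 2007), which already fails for a random walk in three dimensions. Our theorem shows that the indices recur even when the series does not.

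In §2 we define the indices and describe an estimator. The results are stated in §3, and their proofs are given in the appendices. Examples, and a comment on the Hong Kong pollution data, appear in §4. Open questions are listed in §5.

## 2 The Model and an Estimation Method

Let $Y_t$ be $m$-dimensional, and let $X_t=(Y_{t-1},\dots,Y_{t-k})$, of dimension $n=mk$. The model is

$$Y_t=M(X_t)+\epsilon_t,\qquad t=0,1,\dots, \tag{1}$$

where $M$ is any Borel function. Fix $s\ge1$ and put $Z_t=Y_t-Y_{t-s}$. By adding idle lags we may take $k$ to be a multiple of $s$. Write $x=(x_1,\dots,x_k)$ in blocks of length $m$, and for $y\in\mathbb R^m$ define

$$Dx=x_s,\qquad Ax=(x_k,x_1,\dots,x_{k-1}),\qquad \iota y=(y,0,\dots,0),\qquad \mathbf 1y=(y,\dots,y).$$

With $g(x)=M(x)-x_k$, model (1) reads

$$X_{t+1}=AX_t+\iota\{g(X_t)+\epsilon_t\}. \tag{2}$$

We attach to $M$ the set

$$H=\{h\in\mathbb R^n:\ g(\cdot+A^ih)=g \text{ a.e.},\ \ i=0,\dots,k-1\}.$$

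Its members describe the $k$-periodic sequences that can be added to a trajectory without changing the errors. It is a group, and $AH=H$. It is closed because translation is continuous for local convergence in measure. Like every closed subgroup of $\mathbb R^n$, it has the form

$$H=\{h:\ B_1h=0,\ B_2h\in\mathbb Z^{d_2}\},$$

where $B_1$ has $d_1$ rows, $B_2$ has $d_2$ rows, and the stacked matrix $B$ has full row rank $d=d_1+d_2$. We identify $X_t$ modulo $H$ with the *index process*

$$W_t=(B_1X_t,\ B_2X_t \bmod 1).$$

The function $g$ has a version that is exactly $H$-invariant: transform its components by $\arctan$, take limits of averages over shrinking balls, and transform back, using the value zero where this fails. With that version, (2) shows that $W_t$ is a Markov chain. Under Condition 1 below, $X_t$ has a density for $t\ge k$, so the choice of version is immaterial from then on.

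All this is formal, and for most $M$ we have $H=\{0\}$. What must be proved is that stationarity of $Z_t$ forces $H$ to be so large that $W_t$ is stationary.

We estimate $M$ from observations at $t=0,\dots,T-1$ by minimum description length (Barron and Cover, 1991). A *candidate* is a function

$$F(x)=D'x+f'(B_1'x,\ B_2'x \bmod 1),$$

where $f'$ is polynomial on each of finitely many disjoint boxes and zero elsewhere. All matrix entries, box corners and coefficients are rational, and the numbers of indices are arbitrary. Let $\operatorname{len}(F)$ be the length of $F$ in a prefix code that spends $O(\log(2+|a|+|b|))$ bits on each number $a/b$ in its description. The estimator $\hat M$ minimizes

$$\sum_{t<T}|Y_t-F(X_t)|^2+\operatorname{len}(F)\log T. \tag{3}$$

It uses no knowledge of $s$, of $H$, or of the smoothness of $M$. We do not claim that it is fast to compute.

## 3 Structural and Asymptotic Properties

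We first treat exactly stationary differences, then relax that assumption, and finally return to the estimator. Stationarity always means strict stationarity.

### 3.1 Stationary Differences

**Condition 1:** The errors $\epsilon_t$ are iid and independent of $X_0$. Their density $\phi$ is bounded and everywhere positive.

**Condition 2:** The sequence $(Z_t)_{t\ge0}$ is stationary, and $E\log(1+|Z_0|)<\infty$.

**Theorem 3.1** *Under Conditions 1 and 2 the following hold.*

*(i) The process $(W_t,Z_t)_{t\ge k}$ is stationary and $\beta$-mixing.*

*(ii) There is a Borel function $f$ on $\mathbb R^d$, of period one in each of its last $d_2$ arguments, such that*

$$M(x)=Dx+f(Bx)\quad\text{for almost every }x. \tag{4}$$

*Moreover, every $h\in H$ satisfies $h_i=h_{i+s}$ for $i\le k-s$.*

*(iii) If $a^\top$ is in the row space of $B_1$, then $(a^\top X_t)_{t\ge k}$ is stationary. For every other $a$ and every $R$,*

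$$\sup_b P(|a^\top X_t-b|\le R)\to0\quad\text{as }t\to\infty.$$

*Conversely, assume Condition 1. If the index chain has an invariant probability and $h_i=h_{i+s}$ throughout $H$, then $Z_t$ is stationary for a suitable law of $X_0$.*

Some remarks follow.

1. For $s=1$ we have $H=\{\mathbf 1y:\beta^\top y=0,\ \gamma^\top y\in\mathbb Z^{d_2}\}$ for some matrices $\beta$ and $\gamma$. Then (4) is the error-correction model
$$\Delta Y_t=f(\beta^\top Y_{t-1},\ \Delta Y_{t-1},\dots,\Delta Y_{t-k+1},\ \gamma^\top Y_{t-1}\bmod1)+\epsilon_t .$$
By (iii), the columns of $\beta$ span exactly the cointegrating space.

2. Nothing is assumed about the continuity or growth of $M$. Ergodicity and mixing are conclusions. Condition 2 concerns observable quantities only; in particular, $Z_t$ is not assumed to be jointly stationary with the errors.

3. Equation (4) is a PLRR model with $C=I$. The theorem reduces the dimension of the covariate by $\dim H$, and does not restrict the rank on the response side.

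Call a function *tame* if it is built from finitely many arithmetic operations, exponentials, logarithms and comparisons. Threshold, polynomial and logistic or exponential smooth-transition models are tame, as are the usual neural networks.

**Corollary 3.2** *Assume Conditions 1 and 2.*

*(a) If $M$ is tame, then $d_2=0$. In any PLRR representation of $M$ with the fewest possible nonlinear indices, those indices are stationary for $t\ge k$.*

*(b) Let $\psi$ be a real Borel function such that $(\psi(X_t),Z_t)_{t\ge k}$ is stationary. Then $\ker B_1$ has a basis of vectors $h$ with $\psi(\cdot+h)=\psi$ a.e. If $\psi$ is tame, it is a.e. a function of $B_1x$.*

Thus, in this class, a tame nonlinear cointegrating relation (Granger and Hallman, 1991) that is jointly stationary with the differences is only a function of linear stationary relations.

### 3.2 Differences That Cannot Be Told from Stationary Ones

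Exact stationarity may be spoiled by the initial value, or by the behavior of $M$ in a region that the series eventually leaves. For first differences, it can be replaced by the requirement that no test based on the whole trajectory of differences separates them perfectly from some stationary ergodic sequence. For this we use a little regularity.

**Condition 3:** For every $\eta>0$, $\ \sup_{|v|\le e^{-\eta t}}|M(X_t+v)-M(X_t)|\to0$ in probability.

Under Condition 1, this holds if $M$ is uniformly continuous on each open cell cut out by finitely many hyperplanes. Indeed, conditioning on the past of the most recent lag involved shows that $X_t$ is within $\delta$ of a given hyperplane with probability $o(1)$ as $\delta\to0$, uniformly in $t\ge k$. It also holds if $M$ has a polynomially bounded gradient and $\log(1+|X_t|)=o_P(t)$.

**Theorem 3.3** *Let $s=1$, and assume Conditions 1 and 3. Let $Q$ be the law of a stationary ergodic sequence with a finite logarithmic moment. Suppose that, for some $t_0$, the law of $(Z_t)_{t\ge t_0}$ is not singular with respect to $Q$.*

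*Then $Q$ is exactly the law of the differences of a model (1) with the same $k$ and $\phi$, whose regression function $\tilde M$ therefore satisfies Theorem 3.1. Moreover,*

$$\frac1T\sum_{t<T}\min\{1,|M(X_t)-\tilde M(X_t)|\}\to0$$

*in probability on an event of positive probability. That event has probability one if the law of $(Z_t)_{t\ge t_0}$ is absolutely continuous with respect to $Q$.*

### 3.3 Convergence Rate of the Estimator

**Condition 4:**

(i) For an integer $\alpha\ge1$, the derivatives of $M$ of order $\alpha-1$ exist and are Lipschitz.

(ii) For some $\sigma>0$, $E\exp(u^\top\epsilon_t)\le\exp(\sigma^2|u|^2/2)$ for all $u$.

(iii) All moments of $B_1X_k$ are finite.

**Theorem 3.4** *Under Conditions 1, 2 and 4, for every $\delta>0$,*

$$\frac1T\sum_{t<T}|\hat M(X_t)-M(X_t)|^2=O_P\big(T^{-2\alpha/(2\alpha+d)+\delta}\big).$$

Up to $\delta$, this is the usual rate for a stationary regression with $d=n-\dim H$ covariates. Neither recurrence of $X_t$ nor a mixing rate is needed.

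## 4 Examples and the Hong Kong Pollution Data

*Periodic indices occur.* Let $\Delta Y_t=\mu+\sin(2\pi Y_{t-1})+\epsilon_t$ with normal errors. Here $H=\mathbb Z$. The index chain lives on the circle and has a transition density bounded below, so it has an invariant probability. Hence $\Delta Y_t$ can be stationary although the nonstationary level enters nonlinearly. Models of phase synchronization have this character; see Dahlhaus, Kiss and Neddermeyer (2018).

*Martingale-difference errors are not enough.* Toss a fair coin once, and run from zero a Gaussian random walk with unit variance and drift $+1$ or $-1$ accordingly. The differences are stationary. The process is a homogeneous Markov chain with transition density $e^{-1/2}\phi(y'-y)\cosh y'/\cosh y$, where $\phi$ is standard normal; compare Rogers and Pitman (1981). Its conditional mean is $y+\tanh y$. Thus $H=\{0\}$, and yet $Y_t$ is not stationary.

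*A threshold in the levels.* Let $k=s=1$, let the errors be centred normal, and let $\Delta Y_t$ have conditional mean $\mu_1$ if $b^\top Y_{t-1}\le0$ and $\mu_2\ne\mu_1$ otherwise. By Theorem 3.1, the differences can be stationary only if $b$ is a cointegrating vector. If instead $b^\top\mu_2>0$, a path started in the upper regime stays there forever with positive probability. Theorem 3.3 then applies with $\tilde M(x)=x+\mu_2$. This is why that theorem asserts agreement only along the trajectory.

*The pollution data.* Suppose that the pollutants, together with the weather advanced by one day, obeyed a tame model satisfying Conditions 1 and 2 with $s=1$, and that temperature were the only nonstationary component. By Corollary 3.2(a), the coefficients of temperature and its lag in a minimal nonlinear index would sum to zero. Chan, Li and Tong (2004) report $1.000$ and $-0.951$, the latter with standard error $0.198$. We have not checked these assumptions on the data.

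## 5 Conclusion

For autoregressions satisfying Condition 1, stationary differences with a logarithmic moment force a partially linear structure and determine its indices. Three questions remain. Our proof does not cover repeated differencing, because an unobserved initial slope prevents us from recognizing closed loops from the differences. We have not treated conditionally heteroscedastic errors, and the second example of §4 shows that some restriction on the errors is needed. Finally, a fast substitute for (3) would be useful.

## A Markov Chains with Stationary Increments

The core of Theorem 3.1 is the proposition below. Its proof borrows three ideas:

- viewing the dynamics from the current position (Kozlov, 1985);
- using closed loops, which identify mixtures of Markov chains (Diaconis and Freedman, 1980) and determine bridges (Conforti and Léonard, 2017);
- the entropy method for random walks (Avez, 1974; Kaimanovich and Vershik, 1983).

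Throughout, $\|\cdot\|$ is the $L^1$ norm, and conditional expectations of random densities are Bochner integrals. Along increasing or decreasing $\sigma$-fields, the conditional expectations of a fixed Bochner integrable variable converge almost surely and in mean (Pisier, 2016, Chapter 1). We evaluate a locally integrable function at a point by the upper limit of its dyadic averages. This is jointly measurable in the function and the point.

**Proposition A.1** *Let $(U_j)_{j\ge0}$ be a Markov chain on $\mathbb R^n$ with transition density $0<p(x,y)\le c$, and let $U_0$ have a density. Put $V_j=U_{j+1}-U_j$ and $q_x=p(x,x+\cdot)$. Assume that*

*(a) $(V_j)$ is stationary and $E\log(1+|V_0|)<\infty$;*

*(b) all the $q_x$ belong to a closed set $\mathcal E\subset L^1$ of densities, such that any random element of $\mathcal E$ whose mean lies in $\mathcal E$ is almost surely constant.*

*Then the law of $U_j$ modulo $H_q=\{h:q_{x+h}=q_x\text{ for a.e. }x\}$ does not depend on $j$.*

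**Proof:** For $N\ge1$, define the weight of a loop based at $x$ by

$$L_N(x;v_1,\dots,v_N)=p(x,x+v_1)\,p(x+v_1,x+v_2)\cdots p(x+v_N,x).$$

For a dyadic cube $I\subset\mathbb R^{nN}$, put $\ell_I(x)=\int_IL_N(x;v)\,dv$, a bounded function. Let $\Lambda(x)$ be the countable list of all the $\ell_I(x)$, over all $N$ and $I$.

**Claim 1:** *The process $(\Lambda(U_j),V_j)$ is stationary.*

Let $\mathcal C$ be the weak\* closure in $L^\infty(\mathbb R^n)$ of the linear space of functions $x\mapsto E_xF(V_0,\dots,V_N)$, with $N$ arbitrary and $F$ bounded and Borel. Every $U_j$ has a density, so (a) shows that $E\chi(U_j)$ is independent of $j$ for each $\chi\in\mathcal C$. Put

$$K_F\chi(x)=E_x\{F(V_0,\dots,V_N)\chi(U_{N+1})\}.$$

This operator is the adjoint of a bounded integral operator on $L^1$, so it is weak\* continuous. By the Markov property it maps $\mathcal C$ into itself.

Let $u_\delta$ be the uniform density on the ball of radius $\delta$ about zero, and take

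$$F=1_I(U_1-U_0,\dots,U_N-U_0)\,u_\delta(U_{N+1}-U_0).$$

Then

$$K_F\chi(x)=\int u_\delta(w)\int_I p(x,x+v_1)\cdots p(x+v_N,x+w)\,\chi(x+w)\,dv\,dw .$$

This is bounded uniformly in $\delta$. As $\delta\to0$ it tends to $\ell_I\chi$ in $L^1_{\rm loc}$, by continuity of translation applied to $(y,x)\mapsto p(y,x)\chi(x)$. The convergence is therefore weak\*, and $\ell_I\chi\in\mathcal C$ whenever $\chi\in\mathcal C$.

Now let $\pi_0,\dots,\pi_N$ be polynomials in the $\ell_I$, and let $F_0,\dots,F_N$ be bounded Borel functions. Then

$$E_x\prod_{i=0}^N\pi_i(U_i)F_i(V_i)=(\pi_0K_{F_0}\pi_1K_{F_1}\cdots\pi_NK_{F_N}1)(x)$$

belongs to $\mathcal C$. Hence $E\prod_i\pi_i(U_{j+i})F_i(V_{j+i})$ is independent of $j$. Since the $\ell_I$ are bounded, these expectations determine the finite-dimensional laws. This proves Claim 1.

For $N\ge2$, let $\mathcal G_{j,N}=\sigma(U_i:i\le j\text{ or }i\ge j+N)$, and let $b_{j,N}$ be the conditional density of $V_j$ given $\mathcal G_{j,N}$. Since $b_{j,N}=E(b_{j,2}\mid\mathcal G_{j,N})$, it converges as $N\to\infty$. Its limit $\kappa_j$ is the conditional density of $V_j$ given $\mathcal G_{j,\infty}=\bigcap_N\mathcal G_{j,N}$.

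**Claim 2:** *The process $(\kappa_j,V_j)$ is stationary.*

Write $p^N$ for the $N$-step density. With $x=U_j$ and $w=U_{j+N}-U_j$,

$$b_{j,N}(v)=\frac{p(x,x+v)\,p^{N-1}(x+v,x+w)}{p^N(x,x+w)}. \tag{A.1}$$

Multiply the numerator and the denominator by $p(x+w,x)>0$. The numerator becomes

$$\int L_N(x;v,v_2,\dots,v_{N-1},w)\,dv_2\cdots dv_{N-1},$$

and the denominator becomes the integral of this over $v$. Dyadic differentiation recovers $L_N(x;\cdot)$ almost everywhere from $\Lambda(x)$, and $w$ has a density given $x$. Thus $b_{j,N}$ is almost surely a measurable function of $(\Lambda(U_j),V_j+\dots+V_{j+N-1})$, and this function does not depend on $j$. Letting $N\to\infty$ and using Claim 1 proves Claim 2.

**Claim 3:** *$\kappa_j=q_{U_j}$ almost surely.*

By (A.1), for $j\le N-2$,

$$\frac{b_{j,N-j}(V_j)}{q_{U_j}(V_j)}=\frac{p^{N-j-1}(U_{j+1},U_N)}{p^{N-j}(U_j,U_N)}.$$

The logarithm of the left side has an integrable negative part, and its mean is the expected Kullback–Leibler divergence $E\,\mathrm{KL}(b_{j,N-j},q_{U_j})$. The right sides telescope. Let $r(w)$ be the density proportional to $(1+|w|)^{-n-1}$. Jensen's inequality gives $E\log\{r(U_N-U_0)/p^N(U_0,U_N)\}\le0$, so

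$$\sum_{j=0}^{N-2}E\,\mathrm{KL}(b_{j,N-j},q_{U_j})=E\log\frac{p(U_{N-1},U_N)}{p^N(U_0,U_N)}\le\log c-E\log r(U_N-U_0). \tag{A.2}$$

The bound is $o(N)$, because by (a)

$$E\log(1+|U_N-U_0|)\le\log N+E\max_{j<N}\log(1+|V_j|)=o(N).$$

By Claim 2, $e=E\operatorname{dist}(\kappa_j,\mathcal E)$ does not depend on $j$. As $q_{U_j}$ lies in $\mathcal E$ and is $\mathcal G_{j,\infty}$-measurable,

$$e\le E\|\kappa_j-q_{U_j}\|\le E\|b_{j,N-j}-q_{U_j}\|.$$

Pinsker's inequality and (A.2) give $(N-1)e^2=o(N)$. Hence $e=0$, and $\kappa_j\in\mathcal E$ almost surely. Finally, $E(\kappa_j\mid U_j)=q_{U_j}\in\mathcal E$. Applying (b) conditionally on $U_j$ proves Claim 3.

We now know that $(q_{U_j},V_j)$ is stationary. For dyadic cubes $I,I'\subset\mathbb R^n$, put $q_x[I']=\int_{I'}q_x$ and

$$\Theta_{I,I'}(x)=\int_I q_{x+v}[I']\,dv .$$

Dividing by the transition densities cancels them, so

$$E\prod_{i=1}^N\Theta_{I_i,I_i'}(U_j)=E\prod_{i=1}^N\frac{1_{I_i}(U_{j+i}-U_j)\,q_{U_{j+i}}[I_i']}{q_{U_{j+i-1}}(V_{j+i-1})}.$$

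The right side is independent of $j$. Each $\Theta_{I,I'}$ is bounded, so the law of the whole list $\Theta(U_j)$ is independent of $j$.

The map $\Theta$ is continuous, and $\Theta(x)=\Theta(x')$ exactly when $x-x'\in H_q$. It therefore induces a continuous injection of the $\sigma$-compact space $\mathbb R^n/H_q$. Such an injection has a Borel inverse on its image, and the proposition follows. □

## B Proofs of Theorem 3.1 and Corollary 3.2

Let $\mathcal E_N$ be the set of densities on $\mathbb R^{mN}$ of the form

$$\prod_{i=0}^{N-1}\phi\{z_i-a_i(z_0,\dots,z_{i-1})\},$$

with Borel *location functions* $a_i$.

**Lemma B.1** *Under Condition 1, $\mathcal E_N$ is closed in $L^1$, and a random element of $\mathcal E_N$ with mean in $\mathcal E_N$ is almost surely constant. The location functions are determined almost everywhere by the density, and depend continuously on it for local convergence in measure.*

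**Proof:** The map $a\mapsto\phi(\cdot-a)$ is continuous and injective, and $\|\phi(\cdot-a)-\phi\|\to2$ as $|a|\to\infty$. It is thus a homeomorphism onto a closed subset of $L^1$.

Let a sequence in $\mathcal E_N$ converge in $L^1$. Its marginals for $(z_0,\dots,z_i)$ converge too. Every subsequence has a further subsequence along which their sections converge in $L^1(dz_i)$, for almost every $(z_0,\dots,z_{i-1})$. By induction on $i$, the limiting marginal density of $(z_0,\dots,z_{i-1})$ is positive. Hence the conditional densities converge, and so do the location functions $a_i$. This gives closedness and the last assertion.

If $\phi(\cdot-a)=E\phi(\cdot-\zeta)$ for a random vector $\zeta$, the characteristic function of $\zeta-a$ equals one near the origin. Hence $\zeta=a$ almost surely. Apply this to the first marginal, and then successively to each conditional density, for almost every value of the preceding coordinates. □

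**Proof of Theorem 3.1:** Put $U_j=X_{(j+1)k}$. Then $U_0$ has a density. The blocks of $U_{j+1}-U_j$ are differences $Y_t-Y_{t-k}$, each a sum of $k/s$ values of $Z$. So assumption (a) of Proposition A.1 holds. List these blocks in time order. By (2),

$$q_x(z_0,\dots,z_{k-1})=\prod_{i=0}^{k-1}\phi\Big\{z_i-g\Big(A^ix+\sum_{l<i}A^{i-1-l}\iota z_l\Big)\Big\}.$$

This is bounded, positive and in $\mathcal E_k$. Lemma B.1 gives assumption (b) and, with Fubini's theorem, $H_q=H$. Hence the law $\pi$ of $W_k$ is invariant for $\mathsf P^k$, where $\mathsf P$ is the kernel of the index chain.

We use Doob's theorem (Kulik and Scheutzow, 2015): if the transition laws of a kernel are mutually equivalent and it has an invariant probability, then that probability is unique, and the chain converges to it in total variation from every point. This applies to $\mathsf P^k$. Since $\pi\mathsf P$ is also invariant for $\mathsf P^k$, it equals $\pi$. Thus $(W_t)_{t\ge k}$ is stationary and $\beta$-mixing, and so is the chain $(W_t,\epsilon_t)_{t\ge k}$.

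The first half of (iii) follows. Suppose next that $a^\top$ is outside the row space of $B_1$. Since $H$ spans $\ker B_1$, we have $a^\top h\ne0$ for some $h\in H$. Fix $t_1\ge k$, and now put $U_j=X_{t_1+jk}$ and $V_j=U_{j+1}-U_j$.

Given all the $W_{t_1+jk}$, the increments $V_j$ are independent. The conditional law of $V_j$ is a fixed function of $(W_{t_1+jk},W_{t_1+(j+1)k})$. As $q>0$, it is equivalent to Haar measure on a coset of $H$. Let $r_j(\lambda)$ be the modulus of the conditional characteristic function of $a^\top V_j$. Then $r_j(\lambda)<1$ almost surely unless $\lambda a^\top H\subset2\pi\mathbb Z$, which excludes only countably many $\lambda$. For any other $\lambda$, the sequence $r_j(\lambda)$ is stationary, so $\prod_{j<N}r_j(\lambda)\to0$ almost surely.

The characteristic function of $\zeta_N=a^\top(U_N-U_0)$ therefore tends to zero almost everywhere. Esseen's inequality,

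$$\sup_bP(|\zeta_N-b|\le R)\le \text{const}\cdot R\int_{|\lambda|\le1/R}|Ee^{i\lambda\zeta_N}|\,d\lambda,$$

shows that the left side tends to zero for every $R$. Adding the fixed random variable $a^\top U_0$ does not affect this. Letting $t_1$ run through the residues modulo $k$ proves (iii).

The linear forms $x_i-x_{i+s}$, evaluated at $X_t$, are lagged values of $Z$ and hence tight. By (iii) they vanish on $H$. So $M(x)-Dx=g(x)+x_k-x_s$ has an $H$-invariant version, which proves (ii). Then $Z_t=f(W_t)+\epsilon_t$ for $t\ge k$, which completes (i).

For the converse, the invariant probability is absolutely continuous, so it is the law of $W_0$ for some $X_0$ with a density. Every $X_t$ then has a density, and $Z_t=f(W_t)+\epsilon_t$ is stationary from time zero. □

**Proof of Corollary 3.2:** Tame functions are definable in the real exponential field, which is o-minimal (Wilkie, 1996). In particular, a definable set has finitely many connected components, and is null exactly when it has empty interior. So for tame $M$ the group $H$ is definable. A closed subgroup of $\mathbb R^n$ with finitely many components is a subspace, whence $d_2=0$. In the same way, the almost-everywhere periods of any tame function form a subspace.

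Let $\mathcal L$ be the set of $h$ for which there is a vector $c_h$ with $M(\cdot+\lambda h)=M+\lambda c_h$ a.e., for every real $\lambda$. It is a subspace, and $h\mapsto c_h$ is linear. In any PLRR representation, the index matrix has its kernel inside $\mathcal L$. Subtracting from $M$ a linear extension of $h\mapsto c_h$ gives a representation whose kernel is $\mathcal L$. A minimal index matrix therefore has kernel $\mathcal L\supset H=\ker B_1$. Its rows lie in the row space of $B_1$, which proves (a).

For (b), append to $Y_t$ the component $\arctan\psi(X_t)+\epsilon_t'$, with independent standard normal $\epsilon_t'$. Restarted at time $2k$, the enlarged model satisfies Conditions 1 and 2. Let $H^*$ be its group. The new component is tight, so by (iii) its lags vanish on $H^*$. We may thus regard $H^*$ as a subgroup of $\mathbb R^n$, and by its definition it consists of periods of $\psi$. Applying (iii) to both models shows that the same linear forms vanish on $H^*$ and on $H$. Hence $H^*$ spans $\ker B_1$. For tame $\psi$ the periods form a subspace, which then contains $\ker B_1$. □

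## C Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3:** Shift time so that $t_0=0$. In this proof, $g$ denotes the function $M(x)-x_1$.

Let $\mathcal S$ be the Polish space of measurable maps $\mathbb R^n\to\mathbb R^m$, modulo null sets, with the metric

$$\rho(a,b)=\int\min\{1,|a(x)-b(x)|\}e^{-|x|}\,dx .$$

For $y\in\mathbb R^m$ put $\tau_ya=a(\cdot+\mathbf 1y)$. This action is continuous, and

$$\rho(\tau_ya,\tau_yb)\le e^{\sqrt k|y|}\rho(a,b). \tag{C.1}$$

Let $\omega_t=\tau_{Y_{t-1}}g$, so that $\omega_{t+1}=\tau_{Z_t}\omega_t$.

Let $p_x\in\mathcal E_{k+1}$ be the density of $(Z_t,\dots,Z_{t+k})$ given $X_t=x$. We have $X_{t+k}=\mathbf 1Y_{t-1}+J(Z_t,\dots,Z_{t+k-1})$, where $J$ is the linear bijection that forms partial sums. The last location function of $p_{X_t}$ is therefore $\omega_t\circ J$. By Lemma B.1, $\omega_t=\Psi(p_{X_t})$ for a continuous map $\Psi:\mathcal E_{k+1}\to\mathcal S$.

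**Claim 1:** *With $\bar p_t=E(p_{X_t}\mid Z_0,\dots,Z_{t-1})$, we have $T^{-1}\sum_{t<T}E\|p_{X_t}-\bar p_t\|\to0$.*

Fix $\eta>0$. If $|Y_{-1}|\le T$, round $Y_{-1}$ to a point $\hat Y$ of a grid with mesh $e^{-\eta(T+k)}/\sqrt n$. Otherwise put $\hat Y=0$. The entropy of $\hat Y$ is at most $m\eta T+O(\log T)$. Let $\hat p_t=E(p_{X_t}\mid\hat Y,Z_0,\dots,Z_{t-1})$. By the chain rule for mutual information, $\sum_{t<T}E\,\mathrm{KL}(\hat p_t,\bar p_t)$ is at most $k+1$ times that entropy. Pinsker's inequality gives

$$\limsup_T\frac1T\sum_{t<T}E\|\hat p_t-\bar p_t\|\le\{2(k+1)m\eta\}^{1/2}.$$

Put $v=\mathbf 1(\hat Y-Y_{-1})$. For $t\ge k$, the vector $X_t+v$ is a function of $(\hat Y,Z_0,\dots,Z_{t-1})$. Replacing the factors of the density one at a time, we get

$$E\|p_{X_t}-\hat p_t\|\le2E\|p_{X_t}-p_{X_t+v}\|\le2\sum_{i=0}^kE\big\|\phi\{\cdot-g(X_{t+i})\}-\phi\{\cdot-g(X_{t+i}+v)\}\big\|.$$

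By Condition 3, the average of the right side over $t<T$ tends to zero. Letting $\eta\to0$ proves Claim 1.

By the Lebesgue decomposition, there is an event $\mathcal A\in\sigma(Z_t:t\ge0)$ of positive probability such that, under $P'=P(\cdot\mid\mathcal A)$, the law of $(Z_t)_{t\ge0}$ is absolutely continuous with respect to $Q$. In the absolutely continuous case take $P(\mathcal A)=1$.

Extend $Q$ to two-sided sequences, with shift $\theta$. Under $P'$, adjoin $(Z_t)_{t<0}$ by using its conditional law under $Q$ given $(Z_t)_{t\ge0}$. The two-sided law of $Z$ is still absolutely continuous with respect to $Q$. So tightness and convergence in probability pass from $Q$ to $P'$. The ergodic theorem gives the following principle.

(∗) If $F\ge0$ is bounded and measurable, and $T^{-1}\sum_{t<T}F(\theta^tZ)\to0$ in $P'$-probability, then $F=0$ $Q$-almost surely.

Let $\xi_t=\xi_0\circ\theta^t$ be the conditional law under $Q$ of $(Z_t,\dots,Z_{t+k})$ given the infinite past.

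**Claim 2:** *$\xi_t$ has a density in $\mathcal E_{k+1}$. Moreover, $\Omega_t=\Psi(\xi_t)$ satisfies $\Omega_{t+1}=\tau_{Z_t}\Omega_t$ $Q$-almost surely, and*

$$\frac1T\sum_{t<T}\rho(\omega_t,\Omega_t)\to0\quad\text{in $P'$-probability}. \tag{C.2}$$

Let $\bar\xi_t$ be the conditional law under $Q$ of the same block given $Z_0,\dots,Z_{t-1}$. Blackwell and Dubins (1962) proved that if one law of a sequence is absolutely continuous with respect to another, their conditional laws of the future merge in total variation, almost surely under the first. Apply this to the pairs $(P',P)$ and $(P',Q)$. It follows that $\bar p_t$ and $\bar\xi_t$ merge under $P'$.

By stationarity and martingale convergence, the bounded Lipschitz distance between $\bar\xi_t$ and $\xi_t$ tends to zero in probability. Each $\bar p_t$ belongs to the weakly closed set of laws with density at most $(\sup\phi)^{k+1}$. By (∗), so does $\xi_t$. Martingale convergence in $L^1$ now gives $E_Q\|\bar\xi_t-\xi_t\|\to0$. With Claim 1,

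$$\frac1T\sum_{t<T}\|p_{X_t}-\xi_t\|\to0\quad\text{in $P'$-probability}.$$

Since $\mathcal E_{k+1}$ is closed, (∗) yields $\xi_t\in\mathcal E_{k+1}$. Continuity of $\Psi$ and tightness of $(\xi_t)$ give (C.2). Finally, (C.1), (C.2), tightness of $(Z_t)$ and (∗) transfer the relation $\omega_{t+1}=\tau_{Z_t}\omega_t$ to $\Omega_t$. This proves Claim 2.

Choose a sequence $T_i$ along which (C.2) holds almost surely. For a two-sided sequence $z$, define

$$\mathcal N(z)=\Big\{y\in\mathbb R^m:\ \frac1{T_i}\sum_{t<T_i}\rho\big(\tau_{y+z_0+\dots+z_{t-1}}g,\ \Omega_t(z)\big)\to0\Big\}.$$

**Claim 3:** *There is a non-random $G\in\mathcal S$ such that, $Q$-almost surely, $\mathcal N(z)$ is nonempty and $\Omega_0(z)=\tau_yG$ for all $y\in\mathcal N(z)$.*

We have $\mathcal N(\theta z)=\mathcal N(z)+z_0$. The event $\{\mathcal N\ne\emptyset\}$ is thus invariant, and it is universally measurable as the projection of a Borel set. Since $Y_{-1}\in\mathcal N(Z)$ almost surely under $P'$, it has positive $Q$-probability, hence probability one.

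Almost surely, the empirical laws of the $\Omega_t$ converge weakly to the law $\nu$ of $\Omega_0$, and $\Omega_0$ lies in the support of $\nu$. Take such a $z$, let $y,y'\in\mathcal N(z)$, and put $h=y'-y$. By (C.1), the averages of $\rho(\tau_h\Omega_t,\Omega_t)$ tend to zero along $T_i$. Thus $\int\rho(\tau_ha,a)\,\nu(da)=0$. By continuity, $\tau_h$ fixes every point of the support of $\nu$, and in particular $\Omega_0(z)$.

Consequently $G(z)=\tau_{-y}\Omega_0(z)$ does not depend on the choice of $y\in\mathcal N(z)$. It has an analytic graph, so it is $Q$-measurable. It is shift invariant by Claim 2, and therefore constant. This proves Claim 3.

Under $Q$, choose $\tilde Y_{-1}$ as a Borel function of $\Omega_0$ with $\Omega_0=\tau_{\tilde Y_{-1}}G$. This is possible because the continuous map $y\mapsto\tau_yG$ on $\mathbb R^m$ has a Borel right inverse on its image. Note that $\tilde Y_{-1}$ depends only on $(Z_t)_{t<0}$. Put $\tilde Y_t=\tilde Y_{t-1}+Z_t$, so that $\Omega_t=\tau_{\tilde Y_{t-1}}G$.

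The last location function of $\xi_t$ is $\Omega_t\circ J$. Hence, given the past of $Z_{t+k}$, the variable $Z_{t+k}-G(\tilde X_{t+k})$ has density $\phi$. From time $k$ on, $\tilde Y$ therefore obeys (1) and Condition 1 with $\tilde M(x)=x_1+G(x)$, and its differences have law $Q$.

Under $P'$, Claims 2 and 3 give $\Omega_t=\tau_{Y_{t-1}}G$. By (C.2), the averages of $e_t=\rho(\tau_{Y_{t-1}}g,\tau_{Y_{t-1}}G)$ tend to zero in $P'$-probability. Under $P$, the vector $S_t=X_{t+k}-\mathbf 1Y_{t-1}$ has a uniformly bounded conditional density given $X_t$, and $e_t$ is a function of $X_t$. So for all $R,\eta>0$,

$$E'\min\{1,|M(X_{t+k})-\tilde M(X_{t+k})|\}\le P'(e_t>\eta)+P'(|S_t|>R)+C_R\,\eta/P(\mathcal A),$$

with $C_R$ independent of $t$ and $\eta$. The $S_t$ are tight under $P'$. Average over $t$, and let $T\to\infty$, $\eta\to0$ and $R\to\infty$, in that order. □

**Proof of Theorem 3.4:** For a candidate $F$, put $e_t=F(X_t)-M(X_t)$, and let

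$$R(F)=\sum_{t<T}|e_t|^2,\qquad S(F)=\sum_{t<T}e_t^\top\epsilon_t .$$

Successive conditioning gives $E\exp\{\lambda S-\lambda^2\sigma^2R/2\}\le1$. Take $\lambda=\pm1/(2\sigma^2)$ and use the inequalities of Markov and Kraft. With probability at least $1-2/T$, every candidate satisfies

$$2|S(F)|\le R(F)/2+4\sigma^2\{\operatorname{len}(F)+\log T\}.$$

On this event, if $\log T\ge4\sigma^2$, the minimizer of (3) satisfies

$$R(\hat M)\le3R(F)+4\operatorname{len}(F)\log T+16\sigma^2\log T\quad\text{for every }F. \tag{C.3}$$

Since $M$ is continuous, (4) holds everywhere with a function $f$ that has the smoothness in Condition 4(i). Fix a small $\delta'>0$. By Theorem 3.1(i) and Condition 4(iii), $\max_{t<T}|B_1X_t|\le T^{\delta'}$ with probability tending to one. The function $f$ grows at most polynomially in its first $d_1$ arguments and is periodic in the others. So also $\max_{t<T}|Z_t|\le T$ and $\max_{t<T}|X_t|\le T^3$ with probability tending to one.

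Take $D'=D$, and round $B_1$ and $B_2$ to accuracy $T^{-5}$. Cover $[-2T^{\delta'},2T^{\delta'}]^{d_1}\times[0,1]^{d_2}$ by disjoint cubes of side $\eta=1/\lceil T^{1/(2\alpha+d)}\rceil$. On each cube, use a Taylor polynomial of $f$ of degree $\alpha-1$, with coefficients rounded to accuracy $T^{-5}$. By periodicity, reduction modulo one introduces no error. With probability tending to one, the resulting candidate has

$$R(F)=O(T\eta^{2\alpha}),\qquad\operatorname{len}(F)=O(T^{d\delta'}\eta^{-d}\log T).$$

Substituting in (C.3), with $\delta'$ small enough, proves the theorem. □
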